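# Short Proofs of the Fairness and Accuracy Guarantees for Distributed Fair Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Liu, Wang and Lan showed how a data center can train a fair model while a third party keeps the demographic data. Their analysis has two theorems. One bounds statistical parity through a covariance inequality for quadrant dependent variables. The other bounds generalization error through random projection and VC theory.

We give short, self-contained proofs of both. The fairness bound follows from one identity, and for binary predictions it needs no dependence assumption. The error bound follows by perturbing the model twice and adding the disagreement of the two copies to the loss. The only concentration result used is Hoeffding's lemma. The resulting bound is smaller than the original and holds under any threshold policy.

## I. Introduction

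A learner that must treat demographic groups equally is often not allowed to know who belongs to which group. Hu et al. [1] address this conflict by filtering. A third party tells the learner which of its random hypotheses are nearly uncorrelated with the demographic feature, and the learner fits a model in their span.

Two theorems support the method. Theorem 4 of [1] bounds the statistical parity of the model, and Theorem 7 bounds its generalization error. Together they form the main theoretical claim of that paper, so we prove both.

For fairness, we observe that the statistical parity of a binary prediction equals its rescaled absolute covariance with the demographic feature. The imported covariance inequality is therefore unnecessary.

For accuracy, we use the following observation. If noise flips a prediction with probability $q\le 1/2$, it can hide an error with probability $q$. Two independent noisy predictions disagree with probability $2q(1-q)\ge q$. Charging for disagreement thus pays for every hidden error, at a total extra cost of at most $3q$. One Gaussian change of variables then finishes the proof.

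Section II reviews earlier work, Section III fixes notations, and Section IV recalls the framework. Section V states the results and Section VI concludes. The proofs are in the Appendix.

## II. Related Work

### A. Covariance as a Fairness Measure

Zafar et al. [2] constrain the covariance between a score and a sensitive feature. When the feature is binary, this covariance is a multiple of the difference of the group means. That identity is standard and is not our contribution. For example, Alabdulmohsin and Lucic [3] use the fact that zero covariance means exact parity for binary variables. We apply the identity in place of the inequality of Matuła used in [1]. It is also known that a small covariance of real-valued scores need not make the resulting decisions fair [4].

### B. Error Bounds for Linear Models

The error bound of [1] adapts one of Garg, Har-Peled and Roth [5]. Its proof sketch combines a noncentral chi-squared tail bound, a sign-preservation estimate, a duplicated sample and VC theory. Kabán and Durrant [6, Theorem 3.1] obtain a bound of the same shape and order as our (4), using sign-flip probabilities under random projection and Rademacher complexity. We therefore claim no new rate. The Rademacher route [7] rests on bounded differences, symmetrization and contraction, none of which is needed here.

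The closest method is the PAC-Bayesian Gaussian shift of Langford and Shawe-Taylor [8], simplified by McAllester [9] and by Biggs and Guedj [10]. Our change of variables is that argument, written out in the exponential-moment style of Catoni [11]. To return from the noisy model to the deterministic one, [10] introduces a margin threshold, compares margin losses twice, and tunes the threshold against the sample size. It also invokes and then inverts a relative-entropy bound. Our choice of loss avoids these steps.

Pairs of voters and their disagreement appear in the PAC-Bayesian analysis of Lacasse et al. [12]. Theisen et al. [13] use disagreement to limit how much a majority vote can improve on a random voter, which is the reverse of the comparison we need. The inequality $q\le 2q(1-q)\le 2q$ is familiar from Cover and Hart [14]. What we add is the use of error plus disagreement as a single loss that yields the bound directly. We have not seen this combination elsewhere.

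## III. Notations

An individual is a random triple $(x,s,y)$, with features $x\in\mathbb R^p$, demographic group $s\in\{0,1\}$ and label $y$. We write $s_j=\Pr(s=j)$ and assume $s_0s_1>0$. The training sample consists of $n$ independent copies $(x_i,s_i,y_i)$. The symbols $s_0,s_1$ below always denote the two probabilities. Logarithms are natural and $\|\cdot\|$ is the Euclidean norm.

The statistical parity of a model $f$ is
$$\mathrm{SP}(f)=\big|\Pr(f(x)=1\mid s=1)-\Pr(f(x)=1\mid s=0)\big|.$$

For the error bound, $y\in\{-1,1\}$ and a linear model is identified with its weight vector $w$. Its loss is
$$e_w(x,y)=\mathbf 1[\operatorname{sign}\langle w,x\rangle\ne y],$$
where $\operatorname{sign}0=1$. The population and sample means of $e_w$ are $er(w)$ and $\widehat{er}(w)$.

## IV. The Distributed Fair Learning Framework

Algorithm 1 of [1] runs as follows.

1. The center draws $m$ hypotheses with Gaussian parameters.
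2. It evaluates them on the training features.
3. It passes the predictions to the third party.
4. The third party reports the indices $r_1,\dots,r_k$ of those with $|\mathrm{cov}(h_{r_t}(x),s)|\le\rho$.
5. The center fits the coefficients $\vec\alpha$ of
$$f=\alpha_1h_{r_1}+\dots+\alpha_kh_{r_k}.\tag{1}$$

As in [1], the fairness analysis treats the covariances in Step 4 as exact. If sample covariances are used, it applies to the empirical distribution.

For the error analysis, [1] replaces Step 4 by a *soft threshold policy*. Under it the returned hypotheses are modeled as draws from $\mathcal N(h_*,I)$, where $h_*(x)$ is uncorrelated with $s$. Our proof covers either policy.

## V. Theoretical Analysis

### A. Preliminaries

Random variables $U,V$ are *quadrant dependent* if
$$\Pr(U\le a,V\le b)-\Pr(U\le a)\Pr(V\le b)$$
is nonnegative for all $a,b$, or nonpositive for all $a,b$.

We use the following textbook fact.

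**Lemma 1** (Hoeffding [15]). *If $X\in[0,2]$, then $\mathbb E\,e^{t(\mathbb EX-X)}\le e^{t^2/2}$ for all real $t$.*

### B. Model Fairness

The proof of Theorem 4 in [1] takes $f(x)\in\{0,1\}$, and the inequality it cites is stated for integer variables. We cover both settings.

**Theorem 2.** *Let $f$ be the model (1). Suppose that either (a) $f(x)\in\{0,1\}$, or (b) $f(x)$ is integer valued and $f(x),s$ are quadrant dependent. Then*
$$\mathrm{SP}(f)\le\frac{\|\vec\alpha\|_1\,\rho}{s_0s_1}\le\frac{\sqrt k\,\|\vec\alpha\|\,\rho}{s_0s_1}.$$

Case (a) is the theorem of [1] with its dependence assumption removed.

**Remark 3.** Some condition on the values of $f$ is necessary. For arbitrary real-valued $f$ the bound is false, even under quadrant dependence (Appendix D).

### C. Model Generalization Error

For two weight vectors $u,v$, define the loss
$$\ell_{u,v}=e_u+|e_u-e_v|\in[0,2].\tag{2}$$
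It charges one unit if $u$ errs and one unit if $u$ and $v$ disagree. Averaged over Gaussian noise, it approximates the true loss from above.

**Lemma 4.** *Let $\|f\|=\|x\|=1$ and $\mu=\sqrt k\,f$ with $k\ge1$. Let $u,v\sim\mathcal N(0,I)$ be independent. Then, at the point $(x,y)$,*
$$e_f\le\mathbb E_{u,v}\,\ell_{u+\mu,\,v+\mu}\le e_f+3e^{-k\langle f,x\rangle^2/2}.\tag{3}$$

This leads to the error bound.

**Theorem 5.** *Suppose $\|x\|=1$, and let $0<\delta<1$. With probability at least $1-\delta$ over the sample, every unit vector $f$ and every integer $k\ge1$ satisfy*
$$er(f)\le\widehat{er}(f)+\sqrt{\frac{4k+2\log(1/\delta)}{n}}+\frac3n\sum_{i=1}^ne^{-k\langle f,x_i\rangle^2/2}.\tag{4}$$
*On the same event, if $k+1\le 2n$, then for every vector $h_*$,*
$$er(f)\le\widehat{er}(f)+T+\frac4{n\delta}\sum_{i=1}^ng(x_i)\,e^{-kc_i^2/8},\tag{5}$$
*where*
$$T=2\sqrt{\frac{(k+1)\log\frac{en}{k+1}+\log\frac1\delta}{n}},\qquad c_i=\frac{|\langle f,x_i\rangle|}{2+|\langle f,x_i\rangle|},$$
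$$g(x_i)=e^{c_ik\langle h_*,x_i\rangle^2/(4-2c_i)}+e^{-c_ik\langle h_*,x_i\rangle^2/(2+2c_i)}.$$

Inequality (5) is Theorem 7 of [1], with confidence $1-\delta$ in place of $1-4\delta$. Since it holds for all $f$ and $k$ at once, it applies to the output of the algorithm however these depend on the data. Inequality (4) also removes the logarithmic factor in $T$ and the factors $g(x_i)/\delta$.

**Remark 6.** No range for $k$ is written in [1]. Its term $T$ comes from the VC estimate $(en/(k+1))^{k+1}$, which presupposes $k+1\le n$, and Theorem 5 includes that whole range. Some restriction is unavoidable, because (5) can fail at $k+1=\lfloor en\rfloor$ (Appendix D). Inequality (4) needs no restriction.

## VI. Conclusion

Both guarantees of [1] have short direct proofs. Fairness follows from writing covariance as a difference of group means. Accuracy follows from one Gaussian shift, applied to error plus disagreement. The proofs also show that quadrant dependence is unnecessary for binary predictions, and that the error bound does not need the soft threshold policy.

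## Appendix

### A. Proof of Theorem 2

Write $f$ for $f(x)$. For any integrable $U$, conditioning on $s$ gives
$$\mathrm{cov}(U,s)=\mathbb E[U(s-s_1)]=s_0s_1\big(\mathbb E[U\mid s=1]-\mathbb E[U\mid s=0]\big).$$
Hence $s_0s_1\mathrm{SP}(f)=|\mathrm{cov}(\mathbf 1[f=1],s)|$.

In case (a) we have $\mathbf 1[f=1]=f$, so
$$s_0s_1\mathrm{SP}(f)=|\mathrm{cov}(f,s)|=\Big|\sum_t\alpha_t\,\mathrm{cov}(h_{r_t}(x),s)\Big|\le\|\vec\alpha\|_1\rho\le\sqrt k\,\|\vec\alpha\|\rho.\tag{6}$$

In case (b), for $j\in\mathbb Z$ put
$$d_j=\mathrm{cov}(\mathbf 1[f\ge j],s)=\mathrm{cov}(\mathbf 1[f\le j-1],\mathbf 1[s\le0]).$$
These numbers share one sign by quadrant dependence. Also $f=\sum_j(\mathbf 1[f\ge j]-\mathbf 1[0\ge j])$, with partial sums dominated by $|f|$, so $\mathrm{cov}(f,s)=\sum_jd_j$. Therefore
$$s_0s_1\mathrm{SP}(f)=|d_1-d_2|\le\sum_j|d_j|=|\mathrm{cov}(f,s)|,$$
and the rest of (6) applies. ∎

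### B. Proof of Lemma 4

The variables $\langle u,x\rangle$ and $\langle v,x\rangle$ are independent standard normals. So the predictions of $u+\mu$ and $v+\mu$ differ from that of $f$ independently, each with probability
$$q=\Pr\big(\mathcal N(0,1)>\sqrt k\,|\langle f,x\rangle|\big)\le\min\{1/2,\ e^{-k\langle f,x\rangle^2/2}\}.$$
The first term of (2) then has mean $e_f\pm q$, and the second has mean $2q(1-q)\in[q,2q]$. Their sum lies in $[e_f,\,e_f+3q]$. ∎

### C. Proof of Theorem 5

Fix $k$, and put $A=2k+\log(1/\delta)$ and $\lambda=\sqrt{2nA}$. Let $\Delta(u,v)$ be the population mean of $\ell_{u,v}$ minus its sample mean. Define
$$Z=\mathbb E_{u,v}\,e^{\lambda\Delta(u,v)},$$
where $u,v\sim\mathcal N(0,I)$ are independent of each other and of the sample. Note that $Z$ does not involve $f$.

*Upper bound on $Z$.* For fixed $u,v$, apply Lemma 1 with $t=\lambda/n$ to each of the $n$ observations. Averaging over $u,v$ gives $\mathbb EZ\le e^{\lambda^2/(2n)}=e^A$. By Markov's inequality, except with probability $\delta e^{-k}$,
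$$\log Z\le A+k+\log(1/\delta)=2A-k.\tag{7}$$
Since $\sum_{k\ge1}e^{-k}<1$, with probability at least $1-\delta$ this holds for every $k$.

*Lower bound on $Z$.* Take any unit vector $f$ and let $\mu=\sqrt k\,f$. Translate both Gaussian integration variables by $\mu$, and then use Jensen's inequality:
$$\log Z=\log\mathbb E_{u,v}\,e^{\lambda\Delta(u+\mu,v+\mu)-\langle\mu,u+v\rangle-k}\ \ge\ \lambda\,\mathbb E_{u,v}\Delta(u+\mu,v+\mu)-k.\tag{8}$$

*Combining the bounds.* Apply the left side of (3) to the population and the right side to the sample. With (7) and (8), this gives
$$er(f)-\widehat{er}(f)-\frac3n\sum_{i=1}^ne^{-k\langle f,x_i\rangle^2/2}\ \le\ \mathbb E_{u,v}\Delta(u+\mu,v+\mu)\ \le\ \frac{2A}{\lambda}=\sqrt{\frac{2A}{n}},$$
which is (4).

To obtain (5), compare terms. We have $g(x_i)\ge1$, $4/\delta\ge3$ and $c_i\le|\langle f,x_i\rangle|$, so the last term of (5) is at least that of (4). If $k+1\le n$, then $\log\frac{en}{k+1}\ge1$, so $T\ge\sqrt{2A/n}$ and (5) follows. If $n<k+1\le2n$, then $T\ge2\sqrt{\log(e/2)}>1$ and (5) is trivial. ∎

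### D. Proofs of Remarks 3 and 6

These examples only delimit the statements. The proofs above do not use them.

*Remark 3.* Let $s$ be a fair coin, $x=(1,s)$ and $0<\varepsilon<1$. Take $k=1$, $\alpha_1=1$ and $f(x)=h_{r_1}(x)=1-\varepsilon+\varepsilon s$. Then $f(x)$ and $s$ are quadrant dependent, with covariance $\rho=\varepsilon/4$. The bound would give $\mathrm{SP}(f)\le\varepsilon$, but $\mathrm{SP}(f)=1$. ∎

*Remark 6.* Take $\delta=1/8$, $\eta=10^{-4}$, $h_*=0$ and $k+1=\lfloor en\rfloor$, with $n$ large. Let $b_0,\dots,b_{2n}$ be the standard basis of $\mathbb R^{2n+1}$. Let $x=b_0$ with probability $1-\eta$, and otherwise let $x$ be uniform on the other basis vectors. Let $y=-1$ always.

Since $k\ge2n+1$, the $k$ Gaussian hypotheses almost surely span the whole space. Step 5 may therefore return the normalized minimum-norm least-squares fit $f$. This is $-J^{-1/2}$ times the sum of the $J$ distinct training vectors. It has $\widehat{er}(f)=0$. It errs on every unseen basis vector, so $er(f)\ge\eta/2$.

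With probability tending to one, $J\le2\eta n$. In that case $kc_i^2/8\ge k/(72J)\ge1/(72\eta)$ for every $i$. As $g=2$, the last term of (5) is at most $64e^{-1/(72\eta)}<\eta/4$. Finally,
$$(k+1)\log\frac{en}{k+1}\le en-(k+1)<1,$$
so $T\to0$. Thus (5) fails with probability tending to one. ∎
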